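# Minimax uniform rates for flat conditional quantiles in the single functional index model under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional quantile is flat of order $l$ if the $l$-th derivative of the conditional distribution function is the first that does not vanish there. For censored $\alpha$-mixing functional data, the known uniform rate is the $l$-th root of a nonparametric rate. We show that a minimum distance estimator converges much faster. We assume known Hölder exponents, the same known order $l$ at every index value, an index density bounded above and below, independent censoring, and mixing and entropy conditions. For independent data, and for fast enough polynomial mixing with polynomial covering numbers, the exponent of the almost complete rate more than doubles for every odd $l\ge3$. For independent data and a known direction the rate is minimax, apart from a logarithmic gap for three exceptional families of parameters. The same rate holds under sufficiently fast polynomial mixing and a local condition on pairs of observations.

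**Keywords:** Conditional quantile, censored data, functional single index, minimax rate, strong mixing, vanishing density

**MSC:** 62G05, 62G20, 62N01, 62M10

## 1 Introduction

The single functional index model [4] relates a response to a curve $X$ through one projection $\langle\theta,X\rangle$. Conditional quantiles for functional data are usually estimated by inverting a kernel estimator of the conditional distribution function (*cond-cdf*). When the quantile is flat of order $l$, the analysis of this method takes the $l$-th root of the error of the *cond-cdf*; see Ferraty *et al.* [5] and Ferraty and Vieu [6].

The closest earlier result is Theorem 4.2 of Kadiri, Rabhi and Bouchentouf [11], for censored $\alpha$-mixing data. Uniformly in the direction and the curve, it bounds the error by

$$
\big(h_K^{b_1}+h_H^{b_2}\big)^{1/l}+\Big(\frac{\text{entropy}}{n\,h_H^{2l-1}\phi(h_K)}\Big)^{1/(2l)}+\text{a covariance term}.\tag{1.1}
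$$

Here $b_1,b_2$ are Hölder exponents, $h_K,h_H$ are bandwidths and $\phi$ is the small ball function. Put $d=1/b_1$ and suppose $\phi(h)\asymp h$. The best power of $1/n$ allowed by (1.1), and the best power allowed if the factor $h_H^{2l-1}$ is removed, are respectively

$$
\rho_0=\frac1{l\,(2+d+(2l-1)/b_2)},\qquad \rho_1=\frac1{l(2+d)} .
$$

Kernel inversion has also been studied for ergodic, independent and incomplete samples [2, 7, 10]. Without covariates, the sample quantile has rate $n^{-1/(2l)}$ at a flat point [12], and confidence sets at such points are treated in [16]. We know of no minimax result for the model of [11] with $l>1$.

Our starting point is that a flat quantile is also a zero of the conditional density. The data are sparse near it, and this locates it more accurately than the level of the *cond-cdf* does. Keeping the smoothness and flatness conditions of [11], we obtain the exponent $\rho$ defined in (3.1) and prove that it is optimal. The design and dependence assumptions are given in Section 2.3.

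| $(l,b_1,b_2)$ | $\rho_0$ | $\rho_1$ | $\rho$ |
|---|---|---|---|
| $(3,1,1)$ | $1/24$ | $1/9$ | $1/3$ |
| $(3,1,\frac12)$ | $1/39$ | $1/9$ | $3/10$ |
| $(3,\frac12,1)$ | $1/27$ | $1/12$ | $1/4$ |
| $(5,1,1)$ | $1/60$ | $1/15$ | $1/4$ |
| $(5,1,\frac12)$ | $1/105$ | $1/15$ | $2/9$ |

Several ideas come from elsewhere. That zeros of a density carry extra information is familiar from singular location models [9], boundary estimation [8] and estimation in regions of low density [15]. Minimum distance estimation over a family of sets appears in [18], and the reduction of rates to a modulus of continuity in [3]. Coupling a fine scale in one variable with a coarse scale in another is the hyperbolic cross device [14]. The new steps are the stability inequality for flat quantiles (Proposition 3.1) and the matching construction (Lemma 4.1).

Section 2 presents the model and the estimator. Section 3 gives the rate and Section 4 the lower bound. Section 5 discusses the scope of the results, and Section 6 contains the technical proofs.

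## 2 The model and the estimates

### 2.1 The functional framework

Let $(X_i,T_i)$ be strictly stationary with strong mixing coefficients $\alpha(j)$. The curve $X_i$ lies in a separable Hilbert space $\mathcal H$, and $T_i\ge0$. The censoring times $C_i\ge 0$ are i.i.d., independent of this sequence, with continuous distribution function $G=1-\bar G$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1_{T_i\le C_i}$ for $i\le n$.

Fix $\gamma\in(0,1)$ and $S=[t_1,t_2]\subset(0,\infty)$ with $G(t_2)<1$. Let $\mathcal S_{\mathcal H}\subset\mathcal H$ be compact and convex, and let $\Theta$ be a compact set of unit vectors. Put

$$
U_\theta=\{\langle\theta,x\rangle:x\in\mathcal S_{\mathcal H}\},\qquad F_\theta(t|u)=\mathbb P(T_1\le t\mid\langle\theta,X_1\rangle=u).
$$

The target $\zeta_\theta(\gamma,x)$ is the $\gamma$-quantile of $F_\theta(\cdot|\langle\theta,x\rangle)$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants depending only on the constants of the model. The notation $W_n=\mathcal O_{a.co.}(w_n)$ means that $\sum_n\mathbb P(|W_n|>Cw_n)<\infty$ for some $C$.

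### 2.2 The nonparametric model

Fix $b_1,b_2\in(0,1]$ and an odd integer $l\ge1$, and put $d=1/b_1$. Monotonicity of the *cond-cdf* rules out even $l$.

For a compact interval $U$ and an integer $L\ge1$, let $\mathcal F_L(U)$ be the set of *cond-cdfs* $F(\cdot|u)$, $u\in U$, that are $l$ times differentiable on $S$, satisfy $F(t_2|u)\le1-1/L$, and have the following two properties. First, for $k\in\{0,l\}$, $t,t'\in S$ and $u,u'\in U$,

$$
|F^{(k)}(t|u)-F^{(k)}(t'|u')|\le L\big(|u-u'|^{b_1}+|t-t'|^{b_2}\big).\tag{2.1}
$$

Second, for each $u$ there is $\zeta=\zeta_F(u)\in[t_1+1/L,\,t_2-1/L]$ such that

$$
F(\zeta|u)=\gamma,\qquad F^{(k)}(\zeta|u)=0\ \ (1\le k<l),\qquad F^{(l)}(\zeta|u)\ge1/L.\tag{2.2}
$$

Condition (2.1) is (A3) and (A5) of [11], written in terms of the index. Condition (2.2) is the uniform form of (H11), which defines $l$ there.

### 2.3 Assumptions

Let $\Theta_n\subset\Theta$ be a smallest net of radius $n^{-2ld}$. Let $N_n$ be its cardinality and $\psi_n=\log(nN_n)$. For the sequence $\xi_n$ specified in (H3), put

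$$
h_n=\xi_n^{\omega},\qquad \omega=\frac{b_2}{3l(2+d)}.
$$

**(H1)** $\mathbb E\|X_1\|<\infty$. There is $c>0$ such that, for all $\theta\in\Theta$, we have $|U_\theta|\ge c$ and $c|I|\le\mathbb P(\langle\theta,X_1\rangle\in I)\le|I|/c$ for every interval $I\subset U_\theta$.

**(H2)** There is $L$ such that $F_\theta\in\mathcal F_L(U_\theta)$ for all $\theta\in\Theta$.

**(H3)** There are integers $q_n\ge1$ with $\sum_n n^5N_n\alpha(q_n)<\infty$, and one of the following holds.

- (a) $\xi_n:=q_n\psi_n/n\to0$.
- (b) $\xi_n:=\psi_n/n\to0$ and $\sum_j\alpha(j)<\infty$. Moreover, for some $\kappa\in(0,1/2]$, we have $q_n\lesssim h_n^{-\kappa}$ and, for all $j\ge2$, $\theta\in\Theta$ and intervals $I\subset U_\theta$,

$$
\mathbb P\big(\langle\theta,X_j\rangle\in I\mid\langle\theta,X_1\rangle,T_1\big)\lesssim|I|^{2\kappa}\quad\text{a.s.}\tag{2.3}
$$

**Remark 2.1.** Assumption (H1) corresponds to $\phi(h)\asymp h$, the only order that can hold uniformly on an interval of index values. Independent data satisfy (H3)(a) with $q_n=1$ if $\psi_n=o(n)$. Condition (2.3) holds with $\kappa=1/2$ for a functional autoregression whose innovations are independent of the past and have uniformly bounded densities in the directions of $\Theta$. Assumption (H3) replaces the covariance conditions of [11] and is not implied by them.

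### 2.4 The estimator

Fix $\theta\in\Theta_n$ and put $Z_i=\langle\theta,X_i\rangle$. A *box* is a set $B=I\times(t,t']$, where $I\subset U_\theta$ is a closed interval with $|I|\le h_n$, $t\in S\cup\{-\infty\}$ and $t'\in S$. Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$; terms with a zero denominator are omitted below. Define

$$
\hat\nu(B)=\frac1n\sum_{i=1}^n\frac{\delta_i\mathbf 1_B(Z_i,Y_i)}{\bar G_n(Y_i)},\qquad
\nu_F(B)=\frac1n\sum_{i=1}^n\mathbf 1_I(Z_i)\{F(t'|Z_i)-F(t|Z_i)\},
$$

$$
\mathcal D(F)=\sup_B\Big|\sqrt{\hat\nu(B)+\xi_n/h_n^2}-\sqrt{\nu_F(B)+\xi_n/h_n^2}\Big| .
$$

Choose $(\hat F_\theta,\hat L)$ to minimize, to within $1$, the criterion

$$
\xi_n^{-1/2}\mathcal D(F)+L'\qquad\text{over }L'\in\mathbb N,\ F\in\mathcal F_{L'}(U_\theta).
$$

A measurable choice exists. Indeed $\mathcal D$ is continuous for the supremum norm on $S\times U_\theta$, so a fixed countable dense subset of each class suffices.

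For general $\theta\in\Theta$, let $\theta'$ be a nearest point of $\Theta_n$ and set

$$
\hat\zeta_\theta(\gamma,x)=\zeta_{\hat F_{\theta'}}(\langle\theta',x\rangle).
$$

The estimator does not require the value of $L$.

## 3 Uniform almost complete rate of convergence

Define

$$
m=\frac{(l-4)_+}2,\qquad p=\max\{d-l+1,\ \min(d,m)\},\qquad D=l+2b_2+d-(1-b_2)p,
$$

$$
\rho=\min\Big\{\frac1{2+d},\ \frac{1+b_2}D\Big\}.\tag{3.1}
$$

Three exceptional families affect logarithmic factors only:

- (E1) $b_2=1$ and $d=l-2$;
- (E2) $b_2<1$ and $d=m$;
- (E3) $b_2<1/2$, $l=3$ and $d=2$.

Put $\Lambda_n=\log(1/\xi_n)$ in cases (E1) and (E2), and $\Lambda_n=1$ otherwise.

**Theorem 3.1.** *Under (H1)–(H3),*

$$
\sup_{\theta\in\Theta}\ \sup_{x\in\mathcal S_{\mathcal H}}\big|\hat\zeta_\theta(\gamma,x)-\zeta_\theta(\gamma,x)\big|=\mathcal O_{a.co.}\big(\Lambda_n\xi_n^{\rho}\big).
$$

*The bound is uniform over models that satisfy the assumptions with the same constants.*

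**Corollary 3.1.** *Assume (H1), (H2), $\alpha(j)\lesssim j^{-a}$ and $N_n\lesssim n^\beta$. For a suitable choice of $\xi_n$:*

1. *if $a>7+\beta$, the rate is $\Lambda_n\big(n^{-1+(7+\beta)/a}\log n\big)^\rho$;*
2. *if (2.3) holds and $a>(6+\beta)/(\kappa\omega)$, the rate is $\Lambda_n(\log n/n)^\rho$.*

*Proof.* Use (H3)(a) with $q_n=\lceil n^{(7+\beta)/a}\rceil$, or (H3)(b) with $q_n=\lceil h_n^{-\kappa}\rceil$. ∎

**Remark 3.1.** For $l\ge3$ we have $D\le l+2b_2+d<(1+b_2)(l+d)$. Hence

$$
\rho>\frac1{l+d}>2\rho_1>2\rho_0 .
$$

Even without (2.3), the exponent in Corollary 3.1 therefore exceeds $\rho_1$ once $a\ge2(7+\beta)$.

If $l-2\le b_2d+(1-b_2)p$, then $\rho=1/(2+d)$, so flatness causes no loss in the exponent. For $l=1$ this is the classical exponent, which we do not claim as new.

Theorem 3.1 rests on four results, proved in Section 6. From now on we drop the index $n$ from $\xi,h,\psi,q,\Lambda$.

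**Lemma 3.1.** *Let $F\in\mathcal F_L(U)$ and $\zeta=\zeta_F$. The derivatives $F^{(k)}$, $0\le k\le l$, are bounded on $S\times U$. These derivatives and $\zeta$ are $b_1$-Hölder in $u$, with constants $\lesssim1$. For $t\in S$,*

$$
|F^{(k)}(t|u)|\lesssim|t-\zeta(u)|^{l-k}\quad(1\le k\le l),\qquad |F(t|u)-\gamma|\gtrsim|t-\zeta(u)|^l .
$$

*If $l\ge3$ and $|t-\zeta(u)|$ is below a small constant, then $|F^{(l-1)}(t|u)|\gtrsim|t-\zeta(u)|$.*

**Lemma 3.2.** *Under (H1) and (H2), for large $n$, if $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le n^{-2ld}$, then $\sup_{x\in\mathcal S_{\mathcal H}}|\zeta_\theta(\gamma,x)-\zeta_{\theta'}(\gamma,x)|\lesssim n^{-1/2}$.*

Let $\nu$ be the law of $(Z_1,T_1)$, and let $\pi$ be the empirical measure of $Z_1,\dots,Z_n$.

**Lemma 3.3.** *Under (H1)–(H3), outside events of summable probability, the following hold for all $\theta\in\Theta_n$, all boxes $B$ and all closed intervals $I\subset U_\theta$:*

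$$
|\hat\nu(B)-\nu(B)|+|\nu_{F_\theta}(B)-\nu(B)|\lesssim\sqrt{\xi\nu(B)}+\xi/h,\tag{3.2}
$$

$$
\pi(I)\asymp|I|\qquad\text{whenever }\xi/h^2\le|I|\le h.\tag{3.3}
$$

**Proposition 3.1.** *Let $|U|\asymp1$, let $F_0,F_1\in\mathcal F_L(U)$, and let $\pi$ be a measure satisfying (3.3) on $U$. Put $\nu_k(du,dt)=\pi(du)F_k(dt|u)$. Suppose that for every box*

$$
|\nu_1(B)-\nu_0(B)|\lesssim\sqrt{\xi\nu_0(B)}+\xi/h.\tag{3.4}
$$

*Then, for small $\xi$, $\ \sup_U|\zeta_{F_1}-\zeta_{F_0}|\lesssim\Lambda\xi^\rho$.*

*Proof of Theorem 3.1.* Work on the event of Lemma 3.3 and fix $\theta\in\Theta_n$. Dividing (3.2) by $\sqrt{\nu(B)+\xi/h^2}$ gives $\mathcal D(F_\theta)\lesssim\sqrt\xi$. By minimality, $\hat L\lesssim1$ and $\mathcal D(\hat F_\theta)\lesssim\sqrt\xi$.

Thus $F_0=F_\theta$ and $F_1=\hat F_\theta$ lie in a common class $\mathcal F_{L'}(U_\theta)$ with $L'\lesssim1$, and

$$
\Big|\sqrt{\nu_1(B)+\xi/h^2}-\sqrt{\nu_0(B)+\xi/h^2}\Big|\lesssim\sqrt\xi .
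$$

This implies (3.4), so Proposition 3.1 gives the result on $\Theta_n$. Since $\xi^\rho\ge n^{-1/2}$, Lemma 3.2 extends it to $\Theta$. ∎

## 4 Optimality of the rate

Take $\Theta=\{\theta\}$, $\mathcal S_{\mathcal H}=\{u\theta:0\le u\le1\}$ and $X_i=Z_i\theta$. Let the pairs $(Z_i,T_i)$ be i.i.d., with $Z_i$ uniform on $[0,1]$ and *cond-cdf* $F$. The censoring law is any fixed $G$ as in Section 2.1.

**Theorem 4.1.** *There are $L_0$ and $c>0$ such that, outside case (E3), for all $L\ge L_0$ and large $n$,*

$$
\inf_{\tilde\zeta}\ \sup_{F\in\mathcal F_L([0,1])}\mathbb P_F\Big(\sup_u|\tilde\zeta(u)-\zeta_F(u)|\ge c\Big(\frac{\log n}n\Big)^{\rho}\Big)\ge\frac12 ,
$$

*where the infimum is over all estimators. In case (E3) this holds with $c$ replaced by $c/\sqrt{\log n}$.*

Together with Theorem 3.1, this shows that $\rho$ is the minimax exponent for all $(l,b_1,b_2)$. Outside (E1)–(E3), the exact minimax rate is $(\log n/n)^\rho$.

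Let $P_F$ denote the law of $(Z_1,T_1)$.

**Lemma 4.1.** *Put $\xi=\log n/n$. There is $L_0$ such that, for large $n$ and all $\tau\in(0,1]$, one can find $F_0,\dots,F_N\in\mathcal F_{L_0}([0,1])$ with $\log N\gtrsim\log n$ and*

$$
\sup_u|\zeta_{F_j}-\zeta_{F_k}|\ge\tau\xi^\rho\quad(1\le j<k\le N),\qquad \mathrm{KL}(P_{F_j},P_{F_0})\lesssim\tau^2\xi .
$$

*In case (E3) the last bound is multiplied by $\log n$.*

*Proof of Theorem 4.1.* Censoring cannot increase Kullback–Leibler divergence. By Fano's inequality [17, Ch. 2], every rule for identifying $j\in\{1,\dots,N\}$ has maximal error probability at least

$$
1-\frac{n\max_j\mathrm{KL}(P_{F_j},P_{F_0})+\log2}{\log N}.
$$

This exceeds $1/2$ if $\tau$ is a small constant, or a small constant times $(\log n)^{-1/2}$ in case (E3). An estimator with error below $\tau\xi^\rho/2$ identifies $j$, and the theorem follows. ∎

## 5 Concluding remarks

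For $l\ge3$, the $l$-th root in (1.1) is not an intrinsic feature of the model. The following limits of our results should be kept in mind.

- The estimator uses $l$, $b_1$, $b_2$ and $\xi_n$, and we give no efficient algorithm for computing it.
- As in [11], the direction is not estimated. Flatness is required in every direction of $\Theta$, which is restrictive when $\Theta$ is large.
- The lower bound matches the upper bound when $\xi_n\asymp\log n/n$. We do not claim optimality for larger entropy or slower mixing.
- The exact logarithmic factor in cases (E1)–(E3) is left open.

## 6 Proofs of technical lemmas

**Proof of Lemma 3.1.** An $l$-th divided difference of $F(\cdot|u)$ gives a point where $|F^{(l)}|\lesssim1$. By (2.1), this bound then holds on all of $S$. Apply the Landau–Kolmogorov inequality on $S$,

$$
\max_{k\le l}\|g^{(k)}\|_\infty\lesssim\|g\|_\infty+\|g^{(l)}\|_\infty,
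$$

to $F(\cdot|u)$ and to $F(\cdot|u)-F(\cdot|u')$. This proves the first claims about the derivatives.

By (2.1) and (2.2), $F^{(l)}\ge1/(2L)$ on a neighbourhood of $\zeta(u)$ of fixed size. Taylor's formula gives the stated inequalities, and monotonicity extends the lower bound for $|F-\gamma|$ to $S$.

That lower bound yields $|\zeta(u)-\zeta(u')|^l\lesssim|u-u'|^{b_1}$, which settles the case $l=1$. For $l\ge3$ it shows that the two quantiles are close when $u$ and $u'$ are close. In that case

$$
|\zeta(u)-\zeta(u')|\lesssim|F^{(l-1)}(\zeta(u')|u)-F^{(l-1)}(\zeta(u')|u')|\lesssim|u-u'|^{b_1}.
$$

For distant $u,u'$ the bound is trivial. ∎

**Proof of Lemma 3.2.** Put $r=n^{-2ld}$, $u=\langle\theta,x\rangle$ and $u'=\langle\theta',x\rangle$. Then $|u-u'|\lesssim r$, and the endpoints of $U_\theta$ and $U_{\theta'}$ differ by $\mathcal O(r)$. Choose an interval $I$ of length $r^{1/4}$, within distance $\mathcal O(r^{1/4})$ of $u$, whose $\sqrt r$-neighbourhood lies in $U_\theta\cap U_{\theta'}$.

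The events $\{\langle\theta,X_1\rangle\in I\}$ and $\{\langle\theta',X_1\rangle\in I\}$ have probability $\asymp r^{1/4}$. By (H1) and Markov's inequality, their symmetric difference has probability $\lesssim\sqrt r$. The conditional probabilities of $\{T_1\le t\}$ given these two events therefore differ by $\mathcal O(r^{1/4})$.

Hence $|F_\theta(t|u)-F_{\theta'}(t|u')|\lesssim r^{b_1/4}$ on $S$. By Lemma 3.1, the quantiles differ by $\mathcal O(r^{b_1/(4l)})=\mathcal O(n^{-1/2})$. ∎

**Proof of Lemma 3.3.** We use Theorem 2.1 of Liebscher [13]. Let $(V_i)$ be stationary, centred and $\alpha$-mixing, with $|V_i|\le b$. Let $1\le q\le n$ and $s^2=\max_{k\le q}\mathbb E(\sum_{i\le k}V_i)^2$. Then for $x>4qb$,

$$
\mathbb P\Big(\Big|\sum_{i\le n}V_i\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64ns^2/q+\frac83xqb}\Big)+4\frac nq\alpha(q).
$$

Adjoining the independent i.i.d. sequence $(C_i)$ does not increase the mixing coefficients [1, Section 5]. In both cases of (H3) we have $q\psi/n\lesssim\xi/h$.

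Consequently, let $g_i=g(X_i,T_i,C_i)$ satisfy $0\le g_i\lesssim1$, and suppose that its centred version has $s^2\lesssim qv\,n\xi/\psi$. Then for large constants $C$,

$$
\mathbb P\Big(\Big|\frac1n\sum_{i\le n}(g_i-\mathbb Eg_i)\Big|>C\big(\sqrt{\xi v}+\xi/h\big)\Big)\le4e^{-c'C\psi}+4n\alpha(q),\tag{6.1}
$$

where $c'>0$ does not depend on $C$.

*Boxes.* Let $\tilde\nu$ be $\hat\nu$ with $\bar G$ in place of $\bar G_n$. Each of $\tilde\nu(B)$, $\nu_{F_\theta}(B)$ and $\pi(I)$ is an average of variables with $0\le g_i\lesssim\mathbf 1_I(Z_i)$. The first two have mean $\nu(B)$.

We check that (6.1) applies with $v=\mathbb Eg_1$ whenever $|I|\le2h$. Under (a), $s^2\le q^2\mathbb Eg_1^2\lesssim q^2v$. Under (b), for $j\ge2$,

$$
\mathbb Eg_1g_j\le\big(\mathbb Eg_1^2\mathbf 1_I(Z_j)\big)^{1/2}(\mathbb Eg_j^2)^{1/2}\lesssim h^\kappa v,
$$

so $s^2\lesssim qv(1+qh^\kappa)\lesssim qv$.

Divide $U_\theta$ and $S$ into $n$ equal parts. Over all $\theta\in\Theta_n$ there are $\mathcal O(n^4N_n)$ boxes with endpoints on these grids, allowing $t=-\infty$ and $|I|\le 2h$. By (H3), the union bound in (6.1) is summable for large $C$.

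Any box lies between two grid boxes, the smaller possibly empty, whose $\nu$-masses differ by $\mathcal O(1/n)$. All the measures involved are positive, so (3.2) follows with $\tilde\nu$ in place of $\hat\nu$. In the same way, $|\pi(I)-\mathbb P(Z_1\in I)|\lesssim\sqrt{\xi|I|}+\xi/h$. This is $\lesssim h|I|$ when $|I|\ge\xi/h^2$, which proves (3.3).

*The Kaplan–Meier estimator.* Put

$$
W_n(t)=\frac1n\#\{i:Y_i\le t,\ \delta_i=0\},\qquad R_n(t)=\frac1n\#\{i:Y_i\ge t\},
$$

and let $W$ and $R$ be their expectations. For the summands of these averages, (6.1) applies with $v=1$. Under (b) this follows from $\sum\alpha(j)<\infty$. Bracketing by $\mathcal O(n)$ half-lines gives $\|W_n-W\|_\infty+\|R_n-R\|_\infty\lesssim\sqrt\xi$ outside events of summable probability.

On $[0,t_2]$ we have $R\gtrsim1$ and $-\log\bar G(t)=\int_{[0,t]}dW/R$. The censored values are almost surely distinct, so

$$
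-\log\bar G_n(t)=\int_{[0,t]}dW_n/R_n+\mathcal O(1/n).
$$

Since $1/R$ is monotone and bounded, integration by parts gives $\sup_{t\le t_2}|\bar G_n(t)-\bar G(t)|\lesssim\sqrt\xi$. Therefore

$$
|\hat\nu(B)-\tilde\nu(B)|\lesssim\sqrt\xi\,\tilde\nu(B)\lesssim\sqrt{\xi\nu(B)}+\xi/h. \qquad ∎
$$

**Proof of Proposition 3.1.** Write $\Delta=F_1-F_0$ and $\zeta_k=\zeta_{F_k}$. Let $e=\max_U|\zeta_1-\zeta_0|$ be attained at $u_0$. Put $t_0=\zeta_0(u_0)$ and $z(u)=\zeta_0(u)-t_0$. For a function $g$ on $U$, we write $g(I)$ for its $\pi$-average over $I$.

*Step 1: a first bound.* Apply (3.4) to $I\times(-\infty,t_0]$, where $u_0\in I$ and $|I|=\xi^{d/(2+d)}$. This length lies in the range of (3.3). We get

$$
|\Delta(t_0|u_0)|\lesssim|I|^{b_1}+\sqrt{\xi/|I|}+\xi/(h|I|)\lesssim\xi^{1/(2+d)} .
$$

By Lemma 3.1,

$$
e\lesssim\xi^{1/(l(2+d))}.\tag{6.2}
$$

This proves the proposition for $l=1$. From now on $l\ge3$.

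Take any $\eta$ with $\xi^\rho\le\eta\le e$, and put

$$
w=\eta^{1/(1+b_2)},\qquad A=\eta/w=w^{b_2},\qquad\lambda=A/w\ge1 .
$$

By (6.2), $A\le\eta^{b_2/2}=o(h)$. By the definition of $\rho$,

$$
\xi\le\eta^{2+d},\qquad\xi\le w^D=\eta^2w^{l-2+d}\lambda^p.\tag{6.3}
$$

We shall prove, with a constant independent of $\eta$, that

$$
e\lesssim\Lambda\eta+e^2/w.\tag{6.4}
$$

This suffices. Indeed, suppose $e>C\Lambda\xi^\rho$ for a large constant $C$, and take $\eta=e/(C\Lambda)$. The first term of (6.4), including its constant, is at most $e/3$. The second is $o(e)$ by (6.2). This is a contradiction.

*Step 2: from boxes to derivatives.* Let $K$ be a smooth even probability density supported in $[-1,1]$. For $0<v\le v_0:=1/L$, put

$$
\Gamma_k(u)=\Delta^{(k)}(t_0|u),\qquad M^k_v(u)=\int K(y)\Delta^{(k)}(t_0+vy|u)\,dy,
$$

$$
z_I=\sup_I|z|,\qquad\varrho(I,v)^2=\frac{\xi\,(1+z_I/v)^{l-1}}{|I|\,v^l}.
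$$

We claim that for $1\le k\le l$,

$$
|M_v^k(I)|\lesssim v^{l-k}\varrho(I,v)\qquad\text{if }|I|\le h\text{ and }\varrho(I,v)\le h.\tag{6.5}
$$

These conditions imply $|I|\ge\xi/h^2$, so (3.3) applies. Integration by parts gives

$$
M^k_v(u)=(-v)^{-k}\int K^{(k)}(y)\{\Delta(t_0+vy|u)-\Delta(t_0|u)\}\,dy .
$$

By Lemma 3.1, the boxes involved have $\nu_0$-mass $\lesssim|I|v(v+z_I)^{l-1}$. So (3.4) bounds $|M_v^k(I)|$ by a constant times $v^{l-k}(\varrho+\varrho^2/h)$, which proves (6.5).

*Step 3: a multiscale bound.* Let $v_j=v_02^{-j}$ for $0\le j\le j_*$, where $w\le v_{j_*}<2w$. Put

$$
x_j=2^{-s\min(j,\,j_*-j)},\qquad a_j=x_j\eta/v_j\le A,
$$

where $s\ge0$ is chosen below.

Let $i\le j_*$ and $u\in U$. Let $I_0,\dots,I_i\subset U$ be closed intervals containing $u$, with $|I_j|=a_j^d$. We show that

$$
|M^{l-1}_{v_i}(u)|\lesssim\Lambda\eta\tag{6.6}
$$

in each of two situations:

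- (i) $z_{I_j}\le w$ for all $j\le i$;
- (ii) $u=u_0$ and $p=d-l+1$.

Write

$$
M^{l-1}_{v_i}=M^{l-1}_{v_0}+\sum_{j=1}^i\big(M^{l-1}_{v_j}-M^{l-1}_{v_{j-1}}\big).
$$

By (2.1) and Lemma 3.1, the $j$-th term is $b_1$-Hölder in $u$ with constant $\lesssim v_j$. Replacing it by its average over $I_j$ therefore costs $\mathcal O(v_ja_j)=\mathcal O(x_j\eta)$. Put $\varrho_j=\varrho(I_j,v_j)$. Provided $\varrho_j\le h$, (6.5) gives

$$
|M^{l-1}_{v_i}(u)|\lesssim\sum_{j\le i}(x_j\eta+v_j\varrho_j).\tag{6.7}
$$

By definition,

$$
(v_j\varrho_j/\eta)^2=x_j^{-d}\varphi_j\,(1+z_{I_j}/v_j)^{l-1},\qquad\varphi_j=\xi\eta^{-2-d}v_j^{d+2-l}.
$$

From (6.3), $\varphi_0\lesssim1$ and $\varphi_{j_*}\lesssim\lambda^{p-d}\le1$. Outside (E1) there is $c>0$ such that

$$
\varphi_j\lesssim2^{-c\min(j,\,j_*-j)}.\tag{6.8}
$$

If $d\ne l-2$, this holds because $(\varphi_j)$ is geometric with a fixed ratio different from $1$. If $d=l-2$ and $b_2<1$, it holds because $(\varphi_j)$ is constant, $p<d$ and $\lambda\asymp2^{(1-b_2)j_*}$.

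In situation (i), the factor $1+z_{I_j}/v_j$ is at most $2$. In situation (ii), $z_{I_j}\lesssim a_j\le\eta/v_j$, so we must also bound

$$
\tilde\varphi_j=\varphi_j(\eta/v_j^2)^{l-1}.
$$

This sequence is geometric, with $\tilde\varphi_0\lesssim\eta^{l-1}\lesssim2^{-j_*}$ and $\tilde\varphi_{j_*}\lesssim\lambda^{p-d+l-1}=1$. Hence $\tilde\varphi_j\lesssim2^{-(j_*-j)}$, and (6.8) holds for it as well, with $c\le1$.

Outside (E1), take $s=c/(2d)$. The sum in (6.7) is then $\mathcal O(\eta)$. In case (E1), take $s=0$. Each term is then $\mathcal O(\eta)$, and there are $\mathcal O(\Lambda)$ terms.

In all cases $\varrho_j\lesssim\eta/v_j\le A=o(h)$, which justifies the use of (6.5). This proves (6.6).

*Step 4: the direct cases.* Since $F_0^{(l-1)}(t_0|u_0)=0$, Lemma 3.1 and (6.2) give

$$
e\lesssim|\Gamma_{l-1}(u_0)|.\tag{6.9}
$$

Since $K$ is even, (2.1) gives

$$
|\Gamma_{l-1}(u_0)-M^{l-1}_{v_{j_*}}(u_0)|\lesssim w^{1+b_2}=\eta .
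$$

If $p=d-l+1$, then (6.4) follows from situation (ii). So assume $p=\min(d,m)$.

Let $V$ be the connected component of $\{|z|\le w\}$ that contains $u_0$, and put $\sigma=|V|^{b_1}$. If $\sigma\ge A$, all the $I_j$ can be placed inside $V$, and (6.4) follows from situation (i).

It remains to treat $\sigma<A$. Then $V\neq U$, so $|z|=w$ at an endpoint of $V$. Lemma 3.1 gives $\sigma\gtrsim w$. In this case the quantile moves within $V$, and we use its flatness along this path.

*Step 5: flatness along $V$.* Let $i\le j_*$ be the largest index with $v_i\ge\eta/\sigma$. Then $v_i\asymp\eta/\sigma$, and $a_j\le\sigma$ for $j\le i$. So situation (i) applies at every $u\in V$.

The function $\Gamma_{l-1}-M^{l-1}_{v_i}$ is $b_1$-Hölder with constant $\lesssim v_i$. Therefore, for $u\in V$,

$$
|\Gamma_{l-1}(u)-\Gamma_{l-1}(u_0)|\lesssim\Lambda\eta,\qquad|\Gamma_l(u)-\Gamma_l(u_0)|\lesssim\sigma\le A .
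$$

By flatness and Lemma 3.1,

$$
\Delta^{(l-2)}(\zeta_0(u)|u)=F_1^{(l-2)}(\zeta_0(u)|u)=\mathcal O(e^2).
$$

Expand the left side around $t_0$, and use $w^{2+b_2}=w^2A=\eta w$. For $u\in V$ this gives

$$
\Gamma_{l-2}(u)=-Q(z(u))+\mathcal O(\Lambda\eta w+e^2),\qquad Q(z)=\Gamma_{l-1}(u_0)z+\tfrac12\Gamma_l(u_0)z^2.\tag{6.10}
$$

*Step 6: local averages of $\Gamma_{l-2}$.* Fix a small constant $c_1$ with $c_1w<\sigma$. Put $\sigma_k=\sigma2^{-k}$, and let $k_*$ be the first index with $\sigma_{k_*}\le c_1w$. For $u\in V$, choose closed intervals

$$
V=V_0\supset V_1\supset\dots\supset V_{k_*}\ni u,\qquad |V_k|=\sigma_k^d .
$$

We claim that

$$
|\Gamma_{l-2}(V_{k_*})-\Gamma_{l-2}(V)|\lesssim\Lambda\eta w.\tag{6.11}
$$

Let $w\le v\le v_0$. Since $K$ is even, $\Gamma_{l-2}-M_v^{l-2}$ is $b_1$-Hölder with constant $\lesssim v^2$. Put $\varrho=\varrho(V_k,v)$. If $\varrho=o(h)$, then (6.5), applied to $V_k$ and $V_{k+1}$, gives

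$$
|\Gamma_{l-2}(V_k)-\Gamma_{l-2}(V_{k+1})|\lesssim v^2\sigma_k+v^2\varrho .
$$

Since $z_{V_k}\le w\le v$, (6.3) gives

$$
\Big(\frac{v^2\varrho}{\eta w}\Big)^2\lesssim\lambda^p\Big(\frac wv\Big)^{l-4}\Big(\frac w{\sigma_k}\Big)^d.\tag{6.12}
$$

If $l=3$, then $p=0$ and we take $v=w$. The quantities $v^2\sigma_k/(\eta w)=\sigma_k/A$ and $(w/\sigma_k)^{d/2}$ both have bounded sums over $k\le k_*$.

If $l\ge5$, take

$$
v^2=\frac{y_kw^2A}{\sigma_k},\qquad y_k=\max\Big\{\frac{\sigma_k}A,\frac w{\sigma_k}\Big\}^{s'},\qquad s'=\min\Big\{1,\frac{|d-m|}{2m}\Big\}.
$$

Then $w^2\le v^2\lesssim\eta$ and $v^2\sigma_k=y_k\eta w$. Since $\lambda=(A/\sigma_k)(\sigma_k/w)$, the right side of (6.12) equals

$$
y_k^{-m}(\sigma_k/A)^{m-p}(w/\sigma_k)^{d-p}.
$$

If $d\ne m$, one of $m-p$ and $d-p$ is zero and the other is $|d-m|$. The square roots of these quantities, and the $y_k$, then have bounded sums. If $d=m$, every term is bounded, and $k_*\lesssim1+\log\lambda\lesssim\Lambda$.

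In all cases $\varrho\lesssim\eta w/v^2\le A=o(h)$, as required. Summing over $k$ proves (6.11).

*Step 7: conclusion.* Let $Q_*=\max_V|Q\circ z|$ be attained at $u_2$. The set $z(V)$ contains $[0,w]$ or $[-w,0]$. By equivalence of norms on quadratic polynomials,

$$
w\sup_{|z|\le w}|Q'(z)|\lesssim Q_* .
$$

On each interval $V_{k_*}$, the function $z$ varies by $\mathcal O(c_1w)$. For small $c_1$, the function $Q\circ z$ therefore varies there by at most $Q_*/4$. Since $Q(z(u_0))=0$, the averages of $Q\circ z$ over the intervals $V_{k_*}$ chosen for $u_0$ and for $u_2$ differ by at least $Q_*/2$.

By (6.10) and (6.11), $Q_*\lesssim\Lambda\eta w+e^2$. Finally $|\Gamma_{l-1}(u_0)|=|Q'(0)|\lesssim Q_*/w$, and (6.9) gives (6.4). ∎

**Proof of Lemma 4.1.** Move the time origin to the midpoint of $S$. Choose a smooth lifetime distribution function $\Phi$ with $\Phi(t_2)<1$ and $\Phi(t)=\gamma+c_*t^l$ on an interval $[-r,r]$ interior to $S$, where $c_*>0$ and $r\le1$. Put $\varepsilon=\xi^\rho$ and $\eta=\tau\varepsilon$.

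*Parameters.* There are three cases.

1. If $\rho=1/(2+d)$, take $w=r/8$. This includes $l=1$.
2. If $\rho<1/(2+d)$ and $d\le m$, take $w=\varepsilon^{1/(1+b_2)}$. Here $p=d$.
3. Otherwise take $w=\varepsilon^{1/(1+b_2)}$. Here $p=\max(m,d-l+1)$.

Put $A=\varepsilon/w$ and $\lambda=A/w$. Then $A\to0$ and $A\lesssim w^{b_2}$. Let $N=\lfloor1/(2A^d)\rfloor$, so that $\log N\gtrsim\log n$. For $1\le j\le N$, put

$$
u_j=(2j-1)A^d,\qquad\chi_j(u)=\big(1-|u-u_j|^{b_1}/A\big)_+ .
$$

In cases 1 and 2, take $\mu\equiv0$ and $\sigma=A$. In case 3, take $\mu(u)=\min\{A,\min_j|u-u_j|^{b_1}\}$ and $\sigma=w$. In every case put $W=w\sqrt{A/\sigma}$. Then $\sigma\le A$, $W\ge w$ and $W^2\sigma=\varepsilon w$.

The base model is $F_0(t|u)=\Phi(t-\mu(u))$.

*The perturbation.* Fix $j$ and write $\chi=\chi_j$. Let $\vartheta$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put

$$
B(t)=-l\eta\,t^{l-1}\vartheta(t/w),\qquad H(t|u)=(t-\mu(u))^l+\chi(u)B(t).
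$$

Then $|B^{(k)}|\lesssim\eta w^{l-1-k}$, so $H^{(l)}=l!+\mathcal O(A)$. Hence $H^{(l-1)}(\cdot|u)$ has a unique zero $\zeta=\zeta(u)$. It satisfies

$$
\zeta-\mu=-\chi B^{(l-1)}(\zeta)/l!\,.\tag{6.13}
$$

It follows that $|\zeta-\mu|\lesssim\eta$, that $\zeta(u_j)=\eta$, and that $\zeta=\mu$ whenever $\chi=0$ or $\mu\ge w$. The map in (6.13) is a contraction in $\zeta$, so $\zeta$ is $b_1$-Hölder with constant $\lesssim w/\sigma$.

For $0\le k\le l-2$, put $c_k(u)=H^{(k)}(\zeta|u)$. By (6.13),

$$
c_k=\frac{l!}{(l-k)!}\Big(-\frac{\chi B^{(l-1)}(\zeta)}{l!}\Big)^{l-k}+\chi B^{(k)}(\zeta).
$$

Thus $|c_k|\lesssim\eta w^{l-1-k}$, and $c_k$ has $b_1$-Hölder constant $\lesssim\eta w^{l-1-k}/\sigma$. Also $c_k=0$ if $\chi=0$ or $\mu\ge w$. Define

$$
R(t|u)=\vartheta\Big(\frac{t-\zeta}W\Big)\sum_{k=0}^{l-2}c_k\frac{(t-\zeta)^k}{k!},\qquad P=\chi B-R,\qquad F_j=F_0+c_*P .
$$

The correction $R$ restores exact flatness at every $u$.

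*Membership in the class.* We have

$$
|R^{(l)}|\lesssim\eta w/W^2=\tau\sigma,\qquad|R^{(l+1)}|\lesssim\tau\sigma/W .
$$

So $R^{(l)}$ has $b_2$-Hölder constant in $t$ of order at most $\sigma/W^{b_2}\lesssim1$. Its $b_1$-Hölder constant in $u$ is of order at most

$$
\sigma\Big(\frac1\sigma+\frac w{\sigma W}\Big)\lesssim1 .
$$

For $\chi B^{(l)}$, the two constants are of order at most $A/w^{b_2}\lesssim1$ and $A\cdot A^{-1}=1$.

For large $n$, $P(\cdot|u)$ is supported in the interior of $[-r/2,r/2]$. Integration therefore gives (2.1) for $P$ itself, and so (2.1) holds for $F_j$.

On $[-r/2,r/2]$ we have $F_j=\gamma+c_*(H-R)$. By construction, $H-R$ and its first $l-1$ derivatives vanish at $\zeta$, while $(H-R)^{(l)}=l!+\mathcal O(A)$. Since $l$ is odd, Taylor's formula shows that $F_j$ is increasing on this interval. Outside it, $F_j=F_0$.

Hence $F_j\in\mathcal F_{L_0}([0,1])$ for a fixed $L_0$, with $\zeta_{F_j}=\zeta$. Moreover $\zeta_{F_j}(u_j)=\eta$, whereas $\zeta_{F_k}(u_j)=0$ for $k\ne j$. This gives the required separation.

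*The divergence.* The two conditional laws differ only in $[-r/2,r/2]$. Let $f_j$ and $f_0$ be their densities there, and put

$$
\mathcal K(u)=\int\{f_j\log(f_j/f_0)-f_j+f_0\}\,dt .
$$

The integrand is at most $(f_j-f_0)^2/f_0$. With $y=|t-\mu|$, we have $f_0\asymp y^{l-1}$ on the support of $P$. For $l=1$ this gives $\mathcal K(u)\lesssim\eta^2$ at once. Assume now $l\ge3$.

Suppose first that $\mu\le2w$. We have $P^{(k)}(\zeta|u)=\mathcal O(\eta^{l-k})$ for $k<l$, and $P^{(l)}=\mathcal O(\eta/w)$. Taylor's formula for $y\le 4w$, and the definition of $R$ for $y>4w$, give

$$
|P'|\lesssim\eta(y+\eta)^{l-2}\quad(y\le4w),\qquad|P'|\lesssim\eta w\,y^{l-3}\mathbf 1_{y\le2W}\quad(y>4w).
$$

On $y<\eta$ we have $f_j\lesssim\eta^{l-1}$. The integrand of $\mathcal K$ is then $\lesssim\eta^{l-1}(1+\log(\eta/y))$, and this region contributes $\mathcal O(\eta^l)$. Therefore

$$
\mathcal K(u)\lesssim\eta^l+\eta^2\int_0^{4w}y^{l-3}dy+\eta^2w^2\int_w^{2W}y^{l-5}dy\lesssim\eta^2w^{l-2}(A/\sigma)^m .
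$$

Suppose next that $\mu>2w$. Then $R=0$ and $|P'|\lesssim\eta w^{l-2}\mathbf 1_{|t|\le w}$, so

$$
\mathcal K(u)\lesssim\eta^2w^{l-2}(\mu/w)^{1-l}.
$$

It remains to integrate over $|u-u_j|\le A^d$. In cases 1 and 2,

$$
\mathrm{KL}(P_{F_j},P_{F_0})\lesssim\eta^2w^{l-2}A^d\lesssim\tau^2\xi .
$$

In case 3, $\mu=|u-u_j|^{b_1}$ on this interval, so

$$
\mathrm{KL}(P_{F_j},P_{F_0})\lesssim\eta^2w^{l-2+d}\Big(\lambda^m+\int_1^\lambda x^{d-l}dx\Big).
$$

The bracket is $\mathcal O(\lambda^p)$ unless $l=3$, $d=2$ and $b_2<1$. For those values case 3 occurs only when $b_2<1/2$, which is (E3), and the bracket is then $\mathcal O(\log n)$. Since $\varepsilon^2w^{l-2+d}\lambda^p=w^D=\xi$, the proof is complete. ∎
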